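# The Golden Ratio as the Step-Size Cost of Arbitrary Sampling Schedules in Symmetric Diffusion Networks with Small Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling all nodes of a diffusion least-mean-squares network with one common probability can improve its stability. We ask how much stability can be lost when the sampled nodes follow an arbitrary schedule. We assume independent white Gaussian regressors of length $M$ and variance $\sigma_u^2$, a common step size, and schedules independent of the data. Let $\mu_{\rm full}$ be the mean-square stability limit with every node sampled. For symmetric combination weights, and in the regime $M(\mu_{\rm full}\sigma_u^2)^3\to0$, we prove that the step size must be divided by at most $\varphi+o(1)$ to be stable under every schedule. Here $\varphi=(1+\sqrt5)/2$, and the bound does not depend on the size or the spectral gap of the network. The constant cannot be improved: a clique with one pendant node and Metropolis weights attains it asymptotically. We also give an explicit bound for symmetric weights that holds outside this regime. With Uniform weights and long filters, the loss can be of order $\sqrt V$ in a network of $V$ nodes.

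## I. Introduction

In an adaptive diffusion network, each node updates an estimate with its own data and then averages it with those of its neighbors [2], [3]. The averaging allows step sizes at which every node would diverge on its own [4].

Tiglea, Candido, and Silva [1] studied the diffusion least-mean-squares (dLMS) algorithm when each node performs its update with a common probability $p$. They showed that the stability condition of an isolated filter remains sufficient for all $p>0$. Beyond that condition, they found networks that are unstable at $p=1$ and become stable at lower $p$. They concluded that sampling is harmless to stability in the worst case and may help in general, and left node-dependent probabilities for future work. We determine how far that conclusion extends to arbitrary schedules.

### A. Introductory Example and Motivation

Attach one pendant node to a clique of $V-1$ nodes. Use Metropolis weights, $M=2V^3$, and $\mu\sigma_u^2=0.8/V^2$. We show in Sec. IV that, for large $V$, this network is mean-square stable for every common probability $p\in(0,1]$. Nevertheless, it diverges if only the pendant node is sampled.

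The gradient noise of the pendant node returns to it in two ways. One part lingers at the node, and has a loop gain proportional to $\mu^2$. Another part spreads through the clique, and has a gain proportional to $\mu$. With every node sampled, the two loops involve nearly orthogonal modes, and each gain may approach one. With only the pendant node sampled, the gains add. Scaling the critical step size by $x$ then restores stability only if
$$x^2+x\le1,\qquad\text{that is,}\qquad x\le1/\varphi\approx0.618 .$$
Our main result is that, for small step sizes, no symmetric network and no data-independent schedule is asymptotically worse than this.

### B. Relations with Other Works and Major Contributions

Tu and Sayed [5] considered networks in which a fixed set of nodes never adapts. Neglecting higher powers of the step size, they proved that enlarging the set of adapting nodes cannot slow convergence. The neglected terms are the ones that set the stability limit studied here. Zhao and Sayed [6] treated general random step sizes and topologies. Their stability conditions are imposed node by node, and do not reflect the wider range that cooperation provides. Partial participation with small step sizes is also analyzed in [7].

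Vogels, Hendrikx, and Jaggi [4] quantified this wider range, with every node active, through an effective number of neighbors. The averaging matrix (8) below is the one they use. Our proof also relies on truncations of Dirichlet forms, a standard tool for Nash and Sobolev inequalities [8]. We know of no earlier comparison between the exact full-sampling limit and the limit that is valid for all schedules.

Under the assumptions of Sec. II, the contributions are the following.

- For every symmetric network, we give an explicit fraction of $\mu_{\rm full}$ that is stable under all schedules. Its guaranteed value tends to $1/\varphi$ when $M(\mu_{\rm full}\sigma_u^2)^3\to0$ (Result 1).
- We construct Metropolis networks in this regime for which the fraction $1/\varphi$ is asymptotically exact (Result 2).
- We show that symmetry cannot be dropped, since the Uniform rule can lose a factor $(1/2-o(1))\sqrt V$ with long filters (Result 3).

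### C. Organization of the Paper and Notation

Sec. II formulates the problem. Sec. III derives the guarantee, Sec. IV presents the examples, and Sec. V concludes. The longer calculations are in the appendices.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius. Entrywise product and division are $\odot$ and $\oslash$. The vector $e_k$ is the $k$-th unit vector, $J$ is the all-ones matrix, and $\operatorname{diag}X$ is the vector of diagonal entries of $X$. Finally, $s\wedge t=\min\{s,t\}$ and $t_+=\max\{t,0\}$.

## II. Problem Formulation

Node $k\in\{1,\dots,V\}$ has a neighborhood $\mathcal N_k$, which includes $k$. It observes $d_k(n)=u_k^{\rm T}(n)w^{\rm o}+v_k(n)$, where $w^{\rm o}\in\mathbb R^M$ is nonzero. Let $S_n$ be the set of nodes sampled at time $n$, with indicator $\zeta_k(n)$. Starting from $w_k(0)=0$, the adapt-then-combine dLMS algorithm is
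$$
\begin{aligned}
\psi_k(n)&=w_k(n-1)+\mu\,\zeta_k(n)\,u_k(n)\,[d_k(n)-u_k^{\rm T}(n)w_k(n-1)],\\
w_k(n)&=\textstyle\sum_{i\in\mathcal N_k}c_{ik}\,\psi_i(n).
\end{aligned}
$$
Put $P_{ki}=c_{ik}$ and $\mathcal PX=PXP^{\rm T}$. We make three assumptions.

- **A1.** The matrix $P$ is fixed, nonnegative, and primitive, and its rows sum to one.
- **A2.** The regressors $u_k(n)$ are $\mathcal N(0,\sigma_u^2I_M)$. The noises $v_k(n)$ have zero mean and variances $\sigma_{v_k}^2$. All of these variables are independent, across both nodes and time.
- **A3.** The schedule $(S_n)$ is deterministic, or random and independent of the regressors and noises.

Assumption A2 makes the independence theory used in [1] exact. Assumption A3 allows node-dependent and time-varying probabilities, with any correlation. Two common choices of weights are the Metropolis rule, $c_{ik}=1/\max\{|\mathcal N_i|,|\mathcal N_k|\}$ for neighbors $i\ne k$, which is symmetric, and the Uniform rule, $c_{ik}=1/|\mathcal N_k|$.

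Define
$$a=\mu\sigma_u^2,\quad \tau=(1-a)^2,\quad \varepsilon=1-\tau,\quad \kappa=a^2(M+1),\quad \theta=\tau+\kappa .$$
Minimizing over $a$ shows that $\theta\ge2/3$.

Condition on the schedule, and let $B_{ij}(n)=\mathrm E\{(w^{\rm o}-w_i(n))^{\rm T}(w^{\rm o}-w_j(n))\}$. The network mean-square deviation is $\mathrm{NMSD}(n)=\operatorname{Tr}B(n)/V$. Since $\mathrm E\{I-\mu uu^{\rm T}\}=(1-a)I$ and $\mathrm E\{(I-\mu uu^{\rm T})^2\}=\theta I$, we obtain, as in [1],
$$B(n)=\mathcal P\big(K_{S_n}\odot B(n-1)+\Sigma_{S_n}\big),\qquad B(0)=\|w^{\rm o}\|^2J. \tag{1}$$
For a set $S$ with indicator $\zeta$,
$$[K_S]_{ij}=(1-a\zeta_i)(1-a\zeta_j)+\kappa\zeta_i\delta_{ij},\qquad [\Sigma_S]_{ij}=\mu^2M\sigma_u^2\sigma_{v_i}^2\zeta_i\delta_{ij}.$$

Let $\Phi_S$ be the map $X\mapsto\mathcal P(K_S\odot X)$. Suppose that $a<1$ and $\rho(\Phi_S)>1$. Then the constant schedule $S_n=S$ makes the NMSD grow exponentially. Indeed, $\Phi_S$ has nonnegative entries, so the largest entry of $B(n)$ is at least $\|w^{\rm o}\|^2\rho(\Phi_S)^n$. That entry is at most $\operatorname{Tr}B(n)$, because $B(n)$ is positive semidefinite.

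With independent sampling at a common probability $p$, the matrix $K_S$ is replaced by its mean $\tau_pJ+\kappa_pI$, where $\tau_p=(1-ap)^2$ and $\kappa_p=a^2p(M+2-p)$. Call the resulting map $\Phi_p$. As in [1], the network is *stable* if $\rho(\Phi_p)<1$.

For nonnegative matrices $A_1,A_2$ with $\rho(A_1)<1$, one has $\rho(A_1+A_2)<1$ if and only if $\rho((I-A_1)^{-1}A_2)<1$ [9]. Taking $A_1=\tau_p\mathcal P$ shows that stability is equivalent to
$$\tau_p<1\quad\text{and}\quad\kappa_p\,\rho(G_p)<1,\qquad G_p=\sum_{t\ge1}\tau_p^{t-1}\,P^t\odot P^t. \tag{2}$$
The row sums of $P^t\odot P^t$ are at least $1/V$. Stability at $p=1$ therefore requires $\kappa<V\varepsilon$, and hence
$$a(M+1)<2V. \tag{3}$$

We call a step size *safe* if the NMSD is bounded uniformly over time and over all schedules. Let
$$\mu_{\rm full}=\sup\{\mu:\text{stable at }p=1\},\qquad \mu_{\rm safe}=\sup\{\mu:\text{every step size in }(0,\mu)\text{ is safe}\}.$$
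Our subject is the loss $R=\mu_{\rm full}/\mu_{\rm safe}$.

## III. Theoretical Analysis

In this section $P$ is symmetric. Two consecutive iterations may use different sets, so we work with pairs $X=(X_0,X_1)$ of symmetric $V\times V$ matrices. We write $\|X\|^2=\|X_0\|^2+\|X_1\|^2$, and let $\operatorname{diag}X\in\mathbb R^{2V}$ collect both diagonals. Define
$$\mathcal E(X)=\|X\|^2-2\langle X_0,\mathcal PX_1\rangle=\sum_{i,j,l,m}P_{il}P_{jm}\big([X_0]_{ij}-[X_1]_{lm}\big)^2. \tag{4}$$
If $\mathcal E(X)=0$, then $X_0=\mathcal PX_1$ and $X_1=\mathcal PX_0$. By primitivity, $X_0$ and $X_1$ are then the same multiple of $J$.

### A. A Criterion for All Schedules

**Lemma 1.** *Consider a step size with $a<1$. Suppose that*
$$\Gamma(X):=\langle X_0,X_0\oslash K_{S^0}\rangle+\langle X_1,X_1\oslash K_{S^1}\rangle-2\langle X_0,\mathcal PX_1\rangle>0 \tag{5}$$
*for every pair $X\ne0$ and all sets $S^0,S^1$ that are not both empty. Then this step size is safe.*

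*Proof.* Let $K_S^{1/2}$ denote the entrywise square root. Substituting $X_\sigma=K_{S^\sigma}^{1/2}\odot U_\sigma$ in (5) shows that the map
$$U\mapsto K_{S^0}^{1/2}\odot\mathcal P\big(K_{S^1}^{1/2}\odot U\big)$$
has norm less than one on symmetric matrices. There are finitely many such maps, so their norms are at most some $\gamma<1$. If both sets are empty, the map is $\mathcal P$, which has norm one.

Put $U(n)=K_{S_{n+1}}^{1/2}\odot B(n)$. By (1), there is a constant $C$, independent of the schedule, such that $\|U(n)\|\le\gamma\|U(n-1)\|+C$ whenever $S_n\ne\emptyset$. If $S_n=\emptyset$, no noise enters and $\|U(n)\|\le\|U(n-1)\|$. Thus $\|U(n)\|\le\|U(0)\|+C/(1-\gamma)$. The entries of the matrices $K_S$ are positive, so $B(n)$ is uniformly bounded. ∎

### B. Consequences of Stability with All Nodes Sampled

Fix a step size $\mu_0$ at which the network is stable with $p=1$. From here to the end of the section, $a,\tau,\varepsilon,\kappa,\theta$ refer to $\mu_0$. We assume for now that $a<1$.

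Let $K=\tau J+\kappa I$. The full-sampling map is similar to the self-adjoint map $U\mapsto K^{1/2}\odot\mathcal P(K^{1/2}\odot U)$, whose norm is therefore less than one. It follows that
$$2\langle X_0,\mathcal PX_1\rangle\le\frac1\tau\|X\|^2-\Big(\frac1\tau-\frac1\theta\Big)\|\operatorname{diag}X\|^2 .$$
Equivalently, every pair satisfies
$$\frac\kappa\theta\,\|\operatorname{diag}X\|^2\le\mathcal Q(X), \tag{6}$$
where
$$\mathcal Q(X)=\|X\|^2-2\tau\langle X_0,\mathcal PX_1\rangle=\tau\mathcal E(X)+\varepsilon\|X\|^2. \tag{7}$$

The term $\varepsilon\|X\|^2$ is the damping supplied by adaptation at all nodes. Under a general schedule, damping is available only in the rows and columns of the sampled nodes. To use (6) nonetheless, we split $X$ by means of the averaging matrix
$$F=(1-\beta)P^2(I-\beta P^2)^{-1},\qquad \beta=\frac{1+\tau}2. \tag{8}$$
The first part of the split can be controlled without any damping.

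**Lemma 2.** *Let $Y_\sigma=X_\sigma-\tfrac12(X_\sigma F+FX_\sigma)$ for $\sigma=0,1$. Then $\mathcal Q(Y)\le\mathcal E(X)$.*

*Proof.* Work in an orthonormal eigenbasis of $P$, with eigenvalues $\lambda_i$. The $(i,j)$ entry of $Y_\sigma$ is that of $X_\sigma$ multiplied by
$$h=\frac{f(\lambda_i^2)+f(\lambda_j^2)}2,\qquad f(s)=\frac{1-s}{1-\beta s}.$$
Let $m=|\lambda_i\lambda_j|$. The function $f$ is concave and decreases from $1$ to $0$ on $[0,1]$, so $0\le h\le f(m)\le1$. The arithmetic–geometric mean inequality gives $(1-m)(1-\tau m)\le(1-\beta m)^2$. Hence
$$h^2(1-\tau m)\le1-m,\qquad h^2(1+\tau m)\le1+m .$$
Let $s,t$ be the $(i,j)$ entries of $X_0,X_1$. Expanding in $(s+t)^2$ and $(s-t)^2$, these two inequalities yield
$$h^2(s^2+t^2-2\tau\lambda_i\lambda_j\,st)\le s^2+t^2-2\lambda_i\lambda_j\,st .$$
Summing over $i,j$ completes the proof. ∎

The second part of the split is controlled by the next lemma, which is the main step. It says that, in a stable network, every column of $F$ is spread over many nodes. Define
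$$y=\max_k\|Fe_k\|,\qquad \eta=\kappa y^2/\varepsilon .$$

**Lemma 3.** *We have $\eta\le\theta$. Moreover, there are absolute constants $c_0,c_1>0$ such that $\eta\le1+c_1(a\theta)^{1/4}$ whenever $a\theta\le c_0$.*

The two bounds are proved in Appendices A and B.

### C. The Step-Size Margin

Consider the step size $x\mu_0$, with $0<x<1$. Its parameters are
$$\tau'=(1-xa)^2,\qquad\kappa'=x^2\kappa,\qquad\theta'=\tau'+\kappa' .$$
Put $\alpha=xa/(1-xa)$. We verify (5) for this step size. Fix $X\neq0$ and sets $S^0,S^1$, not both empty, and define
$$r^2=\sum_{\sigma=0,1}\ \sum_{k\in S^\sigma}\|X_\sigma e_k\|^2,\qquad D=\sum_{\sigma=0,1}\ \sum_{k\in S^\sigma}[X_\sigma]_{kk}^2 .$$

For $i\ne j$,
$$\frac1{[K_S]_{ij}}-1=(1+\alpha)^{\zeta_i+\zeta_j}-1\ge\alpha(\zeta_i+\zeta_j).$$
For $k\in S$,
$$\frac1{[K_S]_{kk}}-1=\frac1{\tau'}-1-\frac{\kappa'}{\tau'\theta'}\ge2\alpha-\frac{\kappa'}{\tau'\theta'},$$
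whereas $[K_S]_{kk}=1$ for $k\notin S$. Consequently,
$$\Gamma(X)\ge\mathcal E(X)+2\alpha r^2-\frac{\kappa'}{\tau'\theta'}\,D. \tag{9}$$
The remark after (4) shows that $\mathcal E(X)+2\alpha r^2>0$.

By symmetry, $[X_\sigma]_{kk}=[Y_\sigma]_{kk}+\langle X_\sigma e_k,Fe_k\rangle$. The triangle inequality, (6), and Lemma 2 give
$$\sqrt D\le\|\operatorname{diag}Y\|+yr\le\sqrt{\theta\,\mathcal E(X)/\kappa}+yr .$$
By the Cauchy–Schwarz inequality,
$$D\le\Big(\frac\theta\kappa+\frac{y^2}{2\alpha}\Big)\big(\mathcal E(X)+2\alpha r^2\big). \tag{10}$$

From (9) and (10), condition (5) holds if $\kappa'\,(\theta/\kappa+y^2/(2\alpha))<\tau'\theta'$. Since $\varepsilon/(2\alpha)=(1-a/2)(1-xa)/x$, this reads
$$x^2\tau+x^2\kappa(1-\tau')+x\eta\,(1-a/2)(1-xa)<(1-xa)^4 .$$
Now $\tau<1$, $1-\tau'\le2xa$, and $(1-xa)^4\ge1-4xa$. It therefore suffices that
$$x^2+x\eta\,(1-a/2)(1-xa)+2a\kappa x^3+4ax\le1. \tag{11}$$
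The first two terms correspond to the two loops described in Sec. I-A. Combining (11) with Lemma 3 leads to the following result.

**Result 1 (Symmetric weights).** *Assume A1–A3 and that $P$ is symmetric. Suppose that the network is stable with $p=1$ at step size $\mu_0$, and evaluate $a$ and $\theta$ at $\mu_0$. Then $x\mu_0$ is safe for every $x>0$ that satisfies at least one of*
$$\text{(i)}\quad x^2+(\theta+4a)\,x\le1,\qquad\qquad\text{(ii)}\quad x\le\frac1\varphi-c\,(a\theta)^{1/4},$$
*where $c$ is an absolute constant. In particular,*
$$\limsup R\le\varphi$$
*along every sequence of symmetric networks with $M(\mu_{\rm full}\sigma_u^2)^3\to0$. This condition holds whenever $\Delta^3/M\to0$, where $\Delta=\max_k|\mathcal N_k|$, regardless of $V$.*

*Proof.* (i) Since $\theta+4a=(1+a)^2+\kappa>1$, we have $x<1/\varphi$, and so $4x^2\le1+x$. If $a<1$, then
$$1-(1-a/2)(1-xa)\ge a(1+x)/2\ge2ax^2 .$$
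Together with $\eta\le\theta$ and $\kappa\le\theta$, this bounds the two middle terms of (11) by $\theta x$ in total. Hence (i) implies (11).

If $a\ge1$, then $xa\le a/\kappa\le1/(M+1)<2/(M+2)$. Thus $xa<1$ and $\theta'<1$. All entries of $K_S$ at step size $x\mu_0$ then lie in $(0,1]$, and $[K_S]_{kk}<1$ for $k\in S$. Condition (5) follows directly from (4) and the remark after it.

(ii) For $c$ large enough, $x>0$ forces $a\theta\le c_0$ and $a\le\frac32a\theta<1$. By Lemma 3, the left side of (11) is at most $x^2+x+c_2(a\theta)^{1/4}$, with $c_2$ absolute. Also, $x^2+x\le1-(1/\varphi-x)$ for $0<x\le1/\varphi$. So (11) holds once $c\ge c_2$.

To bound $R$, let $\mu_0$ approach $\mu_{\rm full}$ through stable step sizes. The condition $Ma^3\to0$ implies $a\theta\to0$, so (ii) applies.

Finally, the full-sampling map is nonnegative and has $\theta\,P\odot P$ as a principal submatrix. The row sums of $P\odot P$ are at least $1/\Delta$. Stability thus requires $\theta<\Delta$, whence $Ma^3\le(\Delta^3/M)^{1/2}$. ∎

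For instance, take $M=1000$ and any symmetric network that is stable at $\mu_0\sigma_u^2=0.01$ with $p=1$. Condition (i) shows that $\mu\sigma_u^2=0.0058$ is safe. The node-wise condition $\mu\sigma_u^2<2/(M+2)$ allows only about $0.002$.

## IV. Worst-Case Examples

### A. Metropolis Weights

Let nodes $2,\dots,V$ form a clique, and let node $1$ be linked only to node $2$. Use Metropolis weights, and set
$$M=2V^3,\qquad a=s/V^2,\qquad 0<s\le1 .$$
Appendix C proves two estimates. First, uniformly in $p\in(0,1]$ and $s\in(0,1]$,
$$\kappa_p\,\rho(G_p)\le s\,\big(1+O(V^{-1/2})\big). \tag{12}$$
Second, for fixed $s$ there is a symmetric matrix $X$ with
$$\langle X,X\oslash K_{\{1\}}\rangle-\langle X,\mathcal PX\rangle=\frac2V\Big[s(1+s)(1-s-s^2)+o(1)\Big]. \tag{13}$$

For $s>1/\varphi$ and large $V$, the quantity (13) is negative. The self-adjoint map $U\mapsto K_{\{1\}}^{1/2}\odot\mathcal P(K_{\{1\}}^{1/2}\odot U)$ then has a Rayleigh quotient above one. It is similar to $\Phi_{\{1\}}$, so $\rho(\Phi_{\{1\}})>1$.

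By (2), (3), and (12), we have $\mu_{\rm full}\sigma_u^2=(1+o(1))/V^2$. Hence $\liminf R\ge\varphi$. Moreover, $M(\mu_{\rm full}\sigma_u^2)^3\to0$, so Result 1 gives the matching upper bound. We have proved the following.

**Result 2 (Sharpness).** *Assume A2–A3, and consider the Metropolis networks above with $M=2V^3$. Fix $s\in(1/\varphi,1)$ and let $\mu\sigma_u^2=s/V^2$. For all large $V$, the network is stable for every common probability $p\in(0,1]$, but its NMSD grows exponentially when only node $1$ is sampled. As $V\to\infty$, we have $M(\mu_{\rm full}\sigma_u^2)^3\to0$ and $R\to\varphi$.*

The spectral radius is continuous in the sampling probabilities. The divergence therefore persists if node $1$ is always sampled and the other nodes are sampled independently with a sufficiently small positive probability.

### B. Uniform Weights

Fix any $P$ satisfying A1, with stationary distribution $\pi$. Let $a=z/M$, with $z>0$ fixed and $M\to\infty$. Then
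$$[K_S]_{ij}=1+a\,(z\zeta_i\delta_{ij}-\zeta_i-\zeta_j)+O(a^2).$$
The eigenvalue $1$ of $\mathcal P$ is simple and strictly dominant, with right eigenvector $J$ and left eigenvector $\pi\pi^{\rm T}$. First-order perturbation, as in the usual small-step-size analysis [3], gives
$$\rho(\Phi_S)=1+a\sum_{k\in S}\pi_k(z\pi_k-2)+O(a^2).$$
For large $M$, full sampling is thus stable if $z<2/\|\pi\|^2$, while sampling only node $k$ diverges if $z>2/\pi_k$. Therefore
$$\liminf_{M\to\infty}R\ge\max_k\pi_k/\|\pi\|^2. \tag{14}$$

Now take a ring of $V-1$ nodes, and join one extra node to $m=\lceil3\sqrt V\rceil$ of them. For the Uniform rule, $\pi_k$ is proportional to $|\mathcal N_k|$. The right side of (14) equals
$$\frac{(m+1)\,[3(V-1)+2m+1]}{9(V-1)+7m+(m+1)^2}=\Big(\frac12+o(1)\Big)\sqrt V .$$

**Result 3 (Uniform weights).** *Under A2–A3, there are $V$-node networks with Uniform weights for which $\liminf_{M\to\infty}R\ge(1/2-o(1))\sqrt V$ as $V\to\infty$.*

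For each fixed $V$, (3) gives $M(\mu_{\rm full}\sigma_u^2)^3\to0$. These networks thus meet every condition for the bound $\limsup R\le\varphi$ except symmetry.

## V. Conclusions

Sampling the nodes unequally can destabilize a diffusion network that is stable for every common sampling probability, even with Metropolis weights. For symmetric weights and $M(\mu_{\rm full}\sigma_u^2)^3\to0$, the worst-case cost in step size is asymptotically the golden ratio. One pendant node and a constant schedule attain it, so neither more complex topologies nor time-varying schedules add to the worst case. For Uniform weights, the cost can grow with the size of the network.

The sharp constant is proved only in that regime. For dense networks outside it, condition (i) of Result 1 still applies, but we do not know whether $R$ remains bounded. The analysis also does not cover tapped-delay-line regressors, colored inputs, or schedules that depend on the observed errors.

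## Appendix A. The First Bound in Lemma 3

Fix a node $k$, and define
$$\nu_0=(1-\beta)(I-\beta P^2)^{-1}e_k,\qquad\nu_1=P\nu_0,\qquad b=\frac{1-\beta}\beta=\frac\varepsilon{1+\tau}.$$
Both $\nu_0$ and $\nu_1$ are probability vectors. They satisfy $Fe_k=P\nu_1$ and
$$\nu_0-P\nu_1=b\,(e_k-\nu_0). \tag{15}$$
We apply (6) to the pair $Z$ given by $[Z_\sigma]_{ij}=\nu_\sigma(i)\wedge\nu_\sigma(j)$.

For $h\ge0$, let $\Psi(h)=\sum_i\nu_0(i)\,(h-\nu_0(i))_+$, which is a convex function. The map $t\mapsto t\wedge h$ is nondecreasing and 1-Lipschitz. Using (15), we get
$$
\begin{aligned}
\sum_{i,l}P_{il}\big(\nu_0(i)\wedge h-\nu_1(l)\wedge h\big)^2
&\le\sum_{i,l}P_{il}\big(\nu_0(i)\wedge h-\nu_1(l)\wedge h\big)\big(\nu_0(i)-\nu_1(l)\big)\\
&=\langle\nu_0\wedge h,\nu_0-P\nu_1\rangle+\langle\nu_1\wedge h,\nu_1-P\nu_0\rangle\\
&\le b\,\big(h-\langle\nu_0\wedge h,\nu_0\rangle\big)=b\,\Psi(h).
\end{aligned} \tag{16}
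$$

In the sum (4) for $\mathcal E(Z)$, add and subtract $\nu_1(l)\wedge\nu_0(j)$ inside the square, and use $(s+t)^2\le2s^2+2t^2$. Apply (16) to the first resulting sum with $h=\nu_0(j)$, and to the second with $h=\nu_1(l)$. This gives
$$\mathcal E(Z)\le2b\sum_j\Psi(\nu_0(j))+2b\sum_l\Psi(\nu_1(l))\le4b\sum_j\Psi(\nu_0(j)).$$
The last step is Jensen's inequality, since $\nu_1=P\nu_0$ and $P$ is doubly stochastic.

For $s,t\ge0$, we have $s(t-s)_++t(s-t)_+=st-(s\wedge t)^2$. Hence
$$\sum_j\Psi(\nu_0(j))=\tfrac12\big(1-\|Z_0\|^2\big).$$
Moreover, $2\tau b\le\varepsilon$ and $\|Z_1\|^2\le\sum_{i,j}\nu_1(i)\nu_1(j)=1$. Substituting in (7) yields
$$\mathcal Q(Z)\le\varepsilon\big(1-\|Z_0\|^2\big)+\varepsilon\|Z_0\|^2+\varepsilon\|Z_1\|^2\le2\varepsilon. \tag{17}$$

By (6), $\|\nu_0\|^2+\|\nu_1\|^2\le2\varepsilon\theta/\kappa$. Since $\|Fe_k\|\le\|\nu_1\|\le\|\nu_0\|$, we conclude that $\eta\le\theta$. ∎

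## Appendix B. The Second Bound in Lemma 3

Keep the notation of Appendix A, with $k$ chosen so that $\|Fe_k\|=y$. Put
$$z=\operatorname{diag}Z,\qquad \hat z=(\operatorname{diag}\mathcal PZ_1,\ \operatorname{diag}\mathcal PZ_0),\qquad g=\kappa\hat z .$$
Let $W$ be the pair of diagonal matrices with $\operatorname{diag}W=g$. As $g\ge0$, we have $\langle W_0,\mathcal PW_1\rangle\ge0$. Applying (6) to $Z+W$ gives
$$\frac\kappa\theta\|z+g\|^2\le\mathcal Q(Z)+\|z+g\|^2-\|z\|^2-2\tau\langle g,\hat z\rangle .$$
Because $\tau+\kappa=\theta$, convexity gives $(\tau/\theta)\|z+g\|^2\le\|z\|^2+(\tau/\kappa)\|g\|^2$. Together with (17), these inequalities imply $\tau\kappa\|\hat z\|^2\le2\varepsilon$. Thus, for at least one $\sigma\in\{0,1\}$,
$$\|\operatorname{diag}\mathcal PZ_\sigma\|\le\sqrt{\varepsilon/(\tau\kappa)}. \tag{18}$$

Let $\xi_i,\xi_i'$ be independent, each equal to $\nu_\sigma(j)$ for an index $j$ drawn from row $i$ of $P$. Then $[\mathcal PZ_\sigma]_{ii}=\mathrm E\{\xi_i\wedge\xi_i'\}$, and so
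$$0\le[P\nu_\sigma]_i-[\mathcal PZ_\sigma]_{ii}=\tfrac12\mathrm E|\xi_i-\xi_i'|\le\sqrt{\operatorname{Var}(\xi_i)/2}. \tag{19}$$
For either value of $\sigma$, the spectral decomposition of $P$ and (15) give
$$\sum_i\operatorname{Var}(\xi_i)=\|\nu_\sigma\|^2-\|P\nu_\sigma\|^2\le\langle\nu_0,(I-P^2)\nu_0\rangle\le b\,\nu_0(k)\le\varepsilon(\varepsilon+y).$$
In the last step we used $b\le\varepsilon$ and $\nu_0=(1-\beta)e_k+\beta Fe_k$.

Since $y\le\|P\nu_\sigma\|$, (18) and (19) imply
$$y\le\sqrt{\varepsilon/(\tau\kappa)}+\sqrt{\varepsilon(\varepsilon+y)/2}.$$
Multiply by $\sqrt{\kappa/\varepsilon}$, and put $\delta=\sqrt{\varepsilon\kappa}$. We obtain
$$\sqrt\eta\le\frac1{1-a}+\sqrt{(\delta^2+\delta\sqrt\eta)/2}\le\frac1{1-a}+\delta+\sqrt\delta\,(1+\sqrt\eta).$$
Finally, $\delta^2\le2a\theta$ and $a\le\frac32a\theta$. Solving for $\sqrt\eta$ gives $\eta\le1+O((a\theta)^{1/4})$ for small $a\theta$, with absolute constants. ∎

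## Appendix C. Deriving (12) and (13)

The Metropolis weights are $P_{11}=1-1/V$, $P_{2j}=P_{j2}=1/V$ for all $j$, and $P_{jl}=1/(V-1)$ for distinct $j,l\ge3$. The remaining diagonal entries complete the row sums. Define
$$\lambda=1-\frac1V,\qquad\omega=\frac1{V(V-1)},\qquad q=\frac{(V-2,\,0,\,-1,\dots,-1)^{\rm T}}{\sqrt{(V-1)(V-2)}}.$$
Let $\Pi$ be the orthogonal projector onto the zero-sum vectors supported on $\{3,\dots,V\}$.

Direct multiplication gives $Pq=\lambda q$ and $P\Pi=\omega\Pi$. The constant vector has eigenvalue one, and $P$ annihilates $e_2$ minus its mean. Hence, for $t\ge1$,
$$P^t=J/V+\lambda^tqq^{\rm T}+\omega^t\Pi .$$

*Proof of (12).* Let $u=V^{-1/2}(1,\dots,1)^{\rm T}$ and $h=q\odot q$. Then
$$P^t\odot P^t=\frac1Vuu^{\rm T}+\lambda^{2t}hh^{\rm T}+E_t,\qquad E_t=\frac2V\lambda^tqq^{\rm T}+\omega^t\,\Pi\odot(2P^t-\omega^t\Pi).$$
The inequality $\|A_1\odot A_2\|_2\le\|A_1\|_2\|A_2\|_2$ [10] gives $\|E_t\|_2\le2\lambda^t/V+3\omega^t$. Thus $\sum_t\|E_t\|_2\le3$ for $V\ge4$.

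Next, $\|h\|\le1$ and $\langle u,h\rangle=V^{-1/2}$, so $\|uu^{\rm T}+hh^{\rm T}\|_2\le1+V^{-1/2}$. Also, $\sum_{t\ge1}\lambda^{2t}\le V/2$. Therefore
$$\rho(G_p)\le(1+V^{-1/2})\max\Big\{\frac1{V(1-\tau_p)},\ \frac V2\Big\}+3 .$$
For $M=2V^3$ and $a=s/V^2$,
$$\frac{\kappa_p}{V(1-\tau_p)}=\frac{a(M+2-p)}{V(2-ap)}\le s\,\big(1+O(V^{-2})\big),\qquad \kappa_p\le\frac{2s^2}V\,(1+V^{-3}).$$
Since $s^2\le s$, (12) follows.

*Proof of (13).* Take $X=J+s\,qq^{\rm T}$. Its two terms are orthogonal eigenvectors of $\mathcal P$, with eigenvalues $1$ and $\lambda^2$. Hence
$$\|X\|^2-\langle X,\mathcal PX\rangle=s^2(1-\lambda^2)=\frac{2s^2+o(1)}V .$$
The matrix $K_{\{1\}}$ differs from $J$ only in its first row and column. There we have $X_{1j}=1+O(1/V)$ for $j\ne1$, and $X_{11}=1+s+o(1)$. Furthermore, $\theta-1=2s^2/V+O(V^{-2})$. It follows that
$$\langle X,X\oslash K_{\{1\}}\rangle-\|X\|^2=\frac{2a}{1-a}\sum_{j\ne1}X_{1j}^2+\Big(\frac1\theta-1\Big)X_{11}^2=\frac{2s-2s^2(1+s)^2+o(1)}V .$$
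Adding the last two displays gives (13). ∎
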